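# The modularity MBO scheme from random labels: a limit law on block models and exact recovery at the optimal threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Merriman–Bence–Osher (MBO) schemes for modularity optimisation are usually started from random labels. Li, van Gennip and John observed that they then return too few clusters even on easy block models. We determine the limit law of all iterates of their random walk scheme. We treat assortative block models with fixed numbers of blocks and labels and expected degrees above the connectivity threshold, when the uninformative eigenvectors are removed or sufficiently damped and the limiting dynamics has no ties.

On $k$ exchangeable blocks, the scheme merges blocks according to the Frieze–Jerrum rounding rule for maximum cut. For large $k$, it finds a fraction $1-1/e$ of the correct number of clusters with $k$ labels, and needs of order $k^2$ labels to find them all. On almost every block model with $k\ge3$, the recommended time step yields just two clusters, if degrees are $o(n)$ and a fixed number (at least $k-1$) of eigenvectors is kept. Without spectral truncation, no time step recovers such a model. In contrast, with $k-1$ eigenvectors and a volume constraint, two iterations recover exchangeable blocks exactly, down to the information-theoretic threshold.

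**Keywords:** modularity; MBO scheme; stochastic block model; random initialisation; exact recovery

**2020 Mathematics Subject Classification:** 62H30 (Primary); 05C80, 60F05, 65K10 (Secondary)

## 1. Introduction

Modularity [20] scores a partition of a network by comparing the edge weight inside its clusters with the weight predicted by a null model. Graph MBO schemes [19] seek good partitions by alternating a linear evolution with thresholding. They were adapted to modularity by Hu *et al.* [13] and Boyd *et al.* [4]. Li, van Gennip and John [18] derived their modularity MBO (MMBO) scheme by combining a minimum cut problem on the network with a maximum cut problem on the null model.

The experiments in [18, Section 7.3] contain an unexplained failure. Given ten labels and a stochastic block model (SBM) with ten well-separated blocks, every MBO-type method returns seven or eight clusters on average. No block is split, but some are merged. The authors ask whether these methods have an inherent scale.

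Existing theory does not settle this. It gives Lyapunov functionals [8, 21], bounds on useful time steps [4, 18, 21], and continuum limits for prescribed initial data [16]. Random labels carry a signal of order only $n^{-1/2}$, and the outcome depends on how the first step amplifies it.

There are related results for other algorithms. Becchetti *et al.* [3] recover communities by linear averaging of random signs, and Jin *et al.* [15] show that the EM algorithm for Gaussian mixtures can fail from random starts. Spectral methods attain the exact recovery threshold for two blocks [1, 6]. The projected power method does so for several blocks, given a suitable initial partition [22]. García-Soriano and Miyauchi [10] deliberately apply Frieze–Jerrum rounding [9] to a semidefinite relaxation of modularity. Here that rounding emerges from the MBO dynamics itself.

### 1.1. Contributions

We study the random walk variant of the MMBO scheme, with the Newman–Girvan null model and resolution $\gamma\ge1$. The numbers $k$ of blocks and $K$ of labels are fixed, and the model satisfies the assumptions of Section 2.2.

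- Under the damping condition (D) below, we obtain the joint limit law of all iterates along tie-free orbits (Theorem 3.1).
- For exchangeable blocks, this gives the law of the mergers, the modularity attained, and the number of labels needed for success (Theorem 4.1).
- For almost every model with $k\ge3$, we prove that the untruncated scheme fails at every time step. Under (D), diverging time steps produce two clusters (Theorem 5.2).
- With $k-1$ eigenvectors, we show that surplus labels and a small time step repair the scheme. For exchangeable blocks, surplus labels or a volume constraint give exact recovery at the optimal threshold (Theorem 6.1).

To our knowledge, no limit law for the output of a graph MBO scheme from random labels on a block model has been published.

### 1.2. Paper outline

Section 2 describes the scheme, the model and the spectral estimates. The limit law is proved in Section 3. Sections 4 and 5 apply it to balanced and generic models, and Section 6 treats recovery. Section 7 lists what remains open. The appendices prove the spectral estimates.

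## 2. Mathematical preliminaries

### 2.1. The MMBO scheme

Let $W$ be the adjacency matrix of a connected graph on $n$ nodes, with degrees $d_i$ and degree matrix $D$. Put $\pi_i=d_i/\sum_jd_j$ and $\langle f,g\rangle=\sum_i\pi_if_ig_i$. For matrices with $n$ rows, this inner product is summed over the columns. The symbol $\|\cdot\|$ denotes the associated norm and operator norm, and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm.

Write $N=D^{-1}W$ and $\Pi f=\langle f,\mathbf 1\rangle\mathbf 1$. For the Newman–Girvan null model, the operator of [18] is

$$L_{W_{\rm rw}}+\gamma Q_{P_{\rm rw}}=(1+\gamma)I-M,\qquad M:=N-\gamma\Pi .$$

We fix $\gamma\ge1$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M$, with orthonormal eigenvectors $v_a$. Up to a positive factor, the linear step with time step $\tau\geq 0$ and $m$ eigenvectors applies

$$H:=\sum_{a=1}^m e^{\tau(\mu_a-\mu_1)}\,v_a\langle v_a,\cdot\rangle .$$

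We encode a labelling by a matrix $U\in\{0,1\}^{n\times K}$ with one entry $1$ in each row, where $K\ge2$. The $\pm1$ encoding of [18] gives the same iterates.

**MMBO scheme from random labels**

- **Initialise.** Give the nodes independent uniform labels, obtaining $U^0$.
- **Linear dynamics.** Compute $HU^t$.
- **Threshold.** In $U^{t+1}$, give node $i$ a label maximising $(HU^t)_{il}$. Ties are broken arbitrarily.

Replacing $U$ by $\tilde U:=U-K^{-1}\mathbf 1\mathbf 1^T$ does not affect thresholding. The distance $\operatorname{dist}(U,U')$ is the fraction of nodes on which two labellings differ. Distance to a partition is minimised over the names of its parts.

### 2.2. Block models

Fix $k\ge2$, positive proportions $s_b$ summing to one, and a positive definite $k\times k$ matrix $S$ with positive entries. Block $b$ has $s_bn+O(1)$ nodes. Distinct nodes in blocks $b,b'$ are joined independently with probability $dS_{bb'}/n\le1$, where $d=d(n)$. With $\delta_b:=\sum_{b'}S_{bb'}s_{b'}$, we always assume

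$$d\min_b\delta_b\ge c_0\log n\qquad\text{for some fixed }c_0>1. \tag{1}$$

The matrix $T_{bb'}:=S_{bb'}s_{b'}/\delta_b$ is stochastic and reversible with respect to the probability vector $p_b\propto s_b\delta_b$. Its eigenvalues are $1>\theta_1\ge\dots\ge\theta_{k-1}>0$. Let $\varphi_a$ be corresponding eigenvectors, orthonormal in $\ell^2(p)$.

The model is **balanced** if its blocks have equal size and $S$ has diagonal entries $S_{\rm in}$ and off-diagonal entries $S_{\rm out}<S_{\rm in}$. Then all $\theta_a$ have a common value $\theta$.

The model is **generic** if $\theta_1$ is simple and the numbers $p_b\varphi_1(b)$ are non-zero and distinct. For $k\ge3$, almost every $(S,s)$ is generic. Indeed, failure forces a repeated eigenvalue or an eigenvector in one of finitely many hyperplanes, which is a polynomial condition on $(S,s)$. This condition does not hold identically: take $s=p$ and $S=\mathbf 1\mathbf 1^T+\sum_a\theta_a\varphi_a\varphi_a^T$, with $p$ and the basis in general position and small distinct $\theta_a$.

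The parameters $\tau$ and $m$ may depend on $n$. The **damping condition** is:

> **(D)** $\tau\to\tau_\infty\in[0,\infty]$, $m\ge k-1$, and $(m-k+1)e^{-2(\theta_1-\varepsilon)\tau}\to0$ for some $\varepsilon>0$. If $\theta_1$ is a multiple eigenvalue, also $\tau=o(d)$.

With the convention $\infty\cdot0=0$, define the $k\times k$ matrix

$$\mathsf H_{bb'}:=\sum_{a=1}^{k-1}e^{-\tau_\infty(\theta_1-\theta_a)}\varphi_a(b)\varphi_a(b')\,p_{b'} . \tag{2}$$

Let $E$ be the orthogonal projection onto functions that are constant on blocks. We identify such functions with vectors in $\mathbb R^k$ and set $H_0:=\mathsf HE$.

### 2.3. Spectrum of the linear operator

Constants $c,C>0$ do not depend on $n$. An event holds *with high probability* (whp) if its probability tends to one.

**Lemma 2.1.** *The following statements hold.*

*(a) Whp, $cd\le d_i\le Cd$ for all $i$, and $\sum_i(d_i-d\delta_{b(i)})^2\le Cnd$, where $b(i)$ is the block of node $i$.*

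*(b) Whp, $\|N-ENE\|\le Cd^{-1/2}$, and $ENE$ acts on block-constant functions as $T+O(d^{-1/2})$.*

*(c) For $a<k$, we have $\mu_a=\theta_a+O_{\mathbb P}(1/d)$ and, whp, $\|v_a-Ev_a\|\le Cd^{-1/2}$. The constant function has eigenvalue $1-\gamma$. Whp, all remaining eigenvalues have modulus at most $Cd^{-1/2}$.*

*(d) Under (D), $\|H-H_0\|_{\rm HS}\to0$ in probability. If $\tau\to\infty$ and $\theta_1$ is simple, then $\|H-H_0\|\to0$ in probability for any choice of $m\geq k-1$.*

**Proof.** See Appendix A. □

**Lemma 2.2.** *For $a<k$, whp $\|v_a\|_\infty\le C$. Moreover, $\|v_a-\mu_a^{-1}NEv_a\|_\infty\to0$ in probability.*

**Proof.** See Appendix B. □

By Lemma 2.1(a), the $\pi$-mass of a set is comparable to its fraction of the nodes. We use this freely.

## 3. The limit law

To include the mild supervision tested in [18], we introduce a parameter $\beta\ge0$. Independently, each node of block $b$ starts with label $b$ with probability $\beta/\sqrt n$, and otherwise with a uniform label. If $\beta>0$, we require $K\ge k$. **Unless it is mentioned, $\beta=0$.**

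Let $Y$ be a $k\times K$ matrix of independent standard Gaussians, and let $J_{bl}:=1_{\{b=l\}}$. Define

$$G:=\mathsf H\big(\operatorname{diag}(s_b^{-1/2})Y+\beta\sqrt K\,J\big),\qquad \zeta(b):=\operatorname*{argmax}_lG_{bl}. \tag{3}$$

A map $z:\{1,\dots,k\}\to\{1,\dots,K\}$ defines a block-constant labelling, whose matrix we denote by $Z$. Put

$$F(z)(b):=\operatorname*{argmax}_l(\mathsf HZ)_{bl}.$$

We call $z$ *tie-free* if all these maximisers are unique along the orbit $z,F(z),F^2(z),\dots$.

**Theorem 3.1.** *Assume (D), let $\beta\ge0$, and suppose that $\mathsf H$ has no zero row. There is a sequence $\varepsilon_n\to0$ such that, for every tie-free $z$,*

$$\mathbb P\big(\operatorname{dist}(U^t,F^{t-1}(z))\le\varepsilon_n\ \text{ for all }t\ge1\big)\longrightarrow\mathbb P(\zeta=z).$$

The assumption on the rows holds if $\tau_\infty<\infty$, and for balanced and generic models. We first show that errors do not accumulate.

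**Lemma 3.2.** *Suppose that the maximisers defining $F(z)$ are unique. There are $c,C>0$ such that, on the event of Lemma 2.1(a), one step maps every $U$ with $\operatorname{dist}(U,z)\le c$ to a labelling within distance $C\|H-H_0\|^2$ of $F(z)$.*

**Proof.** Let $g>0$ be the smallest gap between the two largest entries in a row of $\mathsf HZ$. The block averages of $U$ differ from those of $Z$ by $O(\operatorname{dist}(U,z))$. For small $c$, therefore, $\|H_0U-\mathsf HZ\|_\infty\le g/4$.

A node can then disagree with $F(z)$ only if its row of $(H-H_0)U$ has an entry of modulus at least $g/4$. Since $\|U\|=1$, these nodes have $\pi$-mass at most $16g^{-2}\|H-H_0\|^2$. □

**Proof of Theorem 3.1.** Condition on the graph. The rows of $\tilde U^0$ are independent, each has total variance at most one, and their means have norm at most $\beta/\sqrt n$. Hence, for any operator $A$ determined by the graph,

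$$\mathbb E\|A\tilde U^0\|^2\le\max_i\pi_i\,\|A\|_{\rm HS}^2+\frac{\beta^2}{n}\|A\|^2 .$$

Taking $A=H-H_0$ and using Lemma 2.1 gives

$$\sqrt{nK}\,H\tilde U^0=G^{(n)}+R^{(n)},\qquad G^{(n)}:=\sqrt{nK}\,\mathsf HE\tilde U^0,\qquad \|R^{(n)}\|\xrightarrow{\mathbb P}0. \tag{4}$$

The weights in the average over block $b$ are $O(1/n)$. By Lemma 2.1(a), the sum of their squares is $(1+o(1))/(s_bn)$. The covariance of a row of $\tilde U^0$ tends to $K^{-1}(I-K^{-1}\mathbf 1\mathbf 1^T)$. Lindeberg's theorem thus shows that $G^{(n)}$ converges in law to $G$ with its row means subtracted.

Each row of $G$ consists of independent non-degenerate Gaussians, so its maximum is almost surely unique. The row gaps of $G^{(n)}$ are therefore bounded away from zero in probability. By (4), $U^1$ agrees with the row maximisers of $G^{(n)}$ outside a fraction $o_{\mathbb P}(1)$ of the nodes. If $\varepsilon_n\to0$ slowly enough, it follows that

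$$\mathbb P(\operatorname{dist}(U^1,z)\le\varepsilon_n)\to\mathbb P(\zeta=z)\qquad\text{for every }z.$$

The orbit of a tie-free $z$ is finite, so Lemma 3.2 holds along it with common constants. Enlarge $\varepsilon_n$ so that $C\|H-H_0\|^2\le\varepsilon_n$ whp. Induction on $t$ completes the proof. □

**Remark 3.3.** For $d=o(n)$, the rule in [18, Lemma 6.1 and Algorithm 1] with a fixed tolerance gives $\tau\asymp\sqrt{\log(n/d)}$. Thus (D) holds with $\tau_\infty=\infty$ for every fixed $m\ge k-1$. That algorithm also forces $K$ nodes to have distinct initial labels, which changes (4) by $o_{\mathbb P}(1)$.

**Remark 3.4.** The symmetrically normalised scheme replaces $H$ by $H\operatorname{diag}(\sqrt{d/d_i})$, up to positive row factors. By Lemma 2.1(a), Theorem 3.1 holds for it with $\mathsf H\operatorname{diag}(\delta_b^{-1/2})$ in place of $\mathsf H$. On balanced models the two limit laws coincide.

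## 4. Balanced models

For a balanced model, (2) gives $\mathsf H=I-k^{-1}\mathbf 1\mathbf 1^T$. When $\beta=0$,

$$\zeta(b)=\operatorname*{argmax}_l\,(Y_{bl}-\bar Y_l),\qquad \bar Y_l:=\frac1k\sum_bY_{bl}. \tag{5}$$

This is Frieze–Jerrum rounding [9], with $K$ labels, of the $k$ vertices of a regular simplex. Write

$$\alpha_{k,K}:=\mathbb P(\zeta(1)\ne\zeta(2)),\qquad r_{k,K}:=\mathbb P(\zeta\text{ is injective}).$$

In the next theorem, modularity is evaluated at resolution one.

**Theorem 4.1.** *Consider a balanced model and assume (D).*

*(a) The conclusion of Theorem 3.1 holds with $F(z)=z$ for every $z$ in the support of $\zeta$. Thus the first step merges blocks according to (5), and later steps do not undo any merger.*

*(b) For $t\geq1$, the expected ratio of the modularity of $U^t$ to the maximum modularity tends to $\alpha_{k,K}$.*

*(c) We have $r_{k,K}\ge1-k(k-1)/(2K)$, and $r_{k,K}<1$ if $k\ge3$.*

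*(d) Let $k\to\infty$ in (5), and fix $\lambda>0$.*

- *If $K\sim\lambda k$, the number of clusters divided by $k$ tends to $\lambda(1-e^{-1/\lambda})$ in probability.*
- *If $K\sim\lambda k^2$, then $r_{k,K}\to e^{-1/(2\lambda)}$.*
- *If $K=k$, then $r_{k,k}\le\exp(-k+O(\sqrt k\log k))$.*

*(e) For $K\ge k$, part (a) also holds with supervision, with $\zeta$ from (3). The probability that $\zeta$ is injective tends to one as $\beta\to\infty$.*

**Proof.** *(a) and (e).* The rows of $G$ sum to the zero vector. They cannot all have the same strict maximiser, so $\zeta$ is almost surely non-constant.

Let $z$ be non-constant, and let $n_l$ blocks have label $l$. Then $(\mathsf HZ)_{bl}=Z_{bl}-n_l/k$. This is positive for $l=z(b)$ and non-positive otherwise. Hence $z$ is a tie-free fixed point of $F$. Finally, each row of $\mathsf HJ$ has its unique maximum on the diagonal, which proves the statement about $\beta\to\infty$.

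*(b).* The modularity of $U$ is $\langle U,(N-\Pi)U\rangle$. Let $x_b$ be the row of $EU$ on block $b$, which is a probability vector. By Lemma 2.1(b), uniformly over partitions with any number of parts, the modularity equals

$$\theta\|(E-\Pi)U\|^2+o(1)=\frac{\theta}{2k^2}\sum_{b,b'}|x_b-x_{b'}|^2+o(1).$$

Since $|x_b-x_{b'}|^2\le2$, the maximum is $\theta(1-1/k)+o(1)$, attained asymptotically by the planted partition. For a block-constant labelling, the ratio to this maximum tends to the fraction of pairs of blocks that it separates. Now apply (a).

*(c).* Two rows of $G$ have correlation $-1/(k-1)$. The events $\zeta(1)=l$ and $\zeta(2)=l$ are positivity events for two Gaussian vectors of differences, with non-positive cross-covariances. Slepian's inequality bounds their joint probability by $K^{-2}$. A union bound gives the first claim. For $k\ge3$ the two rows have a joint density, so they share a maximiser with positive probability.

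*(d).* Let $X$ be the maximum of $K$ independent standard Gaussians. Shifting one coordinate and using symmetry gives

$$\mathbb P\Big(Y_{bl}+x>\max_{l'\ne l}Y_{bl'}\Big)=\frac1K\,\mathbb E\,e^{xX-x^2/2}=\frac1K\,e^{O(|x|\sqrt{\log K}+x^2)}. \tag{6}$$

The last equality uses $0\le\mathbb EX\le\sqrt{2\log K}$ and $e^{x\mathbb EX}\le\mathbb Ee^{xX}\le e^{x\mathbb EX+x^2/2}$.

Fix $R\geq1$ and put $\eta=C_R\sqrt{\log K/k}$. For large $C_R$, the event $\mathcal G:=\{\max_l|\bar Y_l|\le\eta\}$ has probability at least $1-K^{-R}$. On $\mathcal G$, the event $\zeta(b)=l$ lies between the events in (6) with $x=-2\eta$ and $x=2\eta$. These bounding events are independent for different rows. In all three regimes, their probabilities are $K^{-1}e^{O(\log k/\sqrt k)}$.

It follows that $\zeta(b)=\operatorname{argmax}_lY_{bl}$ with probability $1-o(1)$. So $\zeta$ differs from independent uniform labels in $o_{\mathbb P}(k)$ places, and the first assertion follows from the classical occupancy problem.

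Next, fix $j$ and take $R>j$. Any $j$ distinct rows receive prescribed labels with probability $(1+o(1))K^{-j}$, uniformly in those labels. For $K\sim\lambda k^2$, the factorial moments of the number of merged pairs therefore have the same limits as for independent labels. That number converges to a Poisson variable with mean $1/(2\lambda)$, proving the second assertion.

Finally, the column means $\bar Y_l$ are independent of the centred matrix, and hence of $\zeta$. Summing over permutations gives

$$r_{k,k}\,\mathbb P(\mathcal G)\le k!\,k^{-k}e^{O(\sqrt k\log k)}.$$

Stirling's formula finishes the proof. □

**Remark 4.2.** The numbers $\alpha_{k,k}$ are known from the maximum $k$-cut problem [5, 9, 11]. In particular,

$$\alpha_{3,3}=\frac7{12}+\frac{3}{4\pi^2}\arccos^2\!\Big(-\frac14\Big)=0.836\ldots,\qquad \alpha_{10,10}\approx0.927 .$$

Three blocks cannot all merge, so $r_{3,3}=3\alpha_{3,3}-2=0.508\ldots$. With three labels, the scheme therefore misses one of three well-separated communities in about half of all runs.

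The modularity ratios reported in [18, Tables 11 and 12] lie between about $0.94$ and $0.96$, somewhat above $\alpha_{10,10}$. Those experiments keep surplus eigenvectors at a fixed graph size, so we do not claim numerical agreement. The theorem does reproduce their qualitative finding that blocks merge without splitting.

## 5. Generic models and the choice of time step

The balanced model is exceptional, because all its informative modes decay at the same rate. In general, a long time step retains only one of them. Without truncation, a short time step leaves the random labels in place.

**Proposition 5.1.** *Let $m=n$, for any model of Section 2.2.*

*(a) If $\tau$ is bounded, then $\sup_t\operatorname{dist}(U^t,U^0)\to0$ in probability.*

*(b) If $d/\log^3n\to\infty$ and $\tau\le(1-\varepsilon)\log n/(2\theta_1)$ for some fixed $\varepsilon>0$, then whp $U^1=U^0$.*

**Proof.** We may replace $H$ by $e^{\tau M}$.

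*(a).* By Lemma 2.1(b),

$$e^{\tau M}=I+R+R',\qquad R=ERE,\quad\|R\|\le C,\quad\|R'\|\le Cd^{-1/2}.$$

Consider the thresholding energy $\mathcal J(U):=\langle\tilde U,e^{\tau M}\tilde U\rangle$, as in [8, 21]. Thresholding maximises the linearisation of $\mathcal J$, so

$$\mathcal J(U^{t+1})-\mathcal J(U^t)\ge\big\langle U^{t+1}-U^t,\,e^{\tau M}(U^{t+1}-U^t)\big\rangle . \tag{7}$$

Let $e_t$ be the total $\pi$-mass of label changes during the first $t$ steps, counted with multiplicity. Since $E\tilde U^0\to0$ in probability, we have $\|E\tilde U^t\|_\infty\le Ce_t+o(1)$. Here and below, $o(1)$ is uniform in $t$. Also $\|\tilde U^t\|$ is constant and $e^{\tau M}\succeq cI$. Summing (7) gives

$$c\,e_t\le Ce_t^2+o(1). \tag{8}$$

While $e_t$ is below a small constant, $\|R\tilde U^t\|_\infty\le1/4$. A node can then change label only if its row of $R'\tilde U^t$ has an entry of modulus at least $1/4$. Thus $e_{t+1}-e_t=o(1)$. Starting from $e_0=0$, the sequence cannot cross the interval excluded by (8). Hence $\sup_te_t=o(1)$.

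*(b).* Use $\sum_av_a(i)^2=1/\pi_i$ and Lemmas 2.1 and 2.2. Whp, for every $i$,

$$\sum_j(e^{\tau M}-I)_{ij}^2\le\frac Cn\sum_a(e^{\tau\mu_a}-1)^2v_a(i)^2\le C\Big(\frac{e^{2\tau\mu_1}}n+\frac{\tau^2}d\Big)=o\Big(\frac1{\log n}\Big).$$

By Hoeffding's inequality and a union bound, whp all entries of $(e^{\tau M}-I)\tilde U^0$ have modulus below $1/2$. No label changes. □

For $m=n$, inequality (7) also shows that each change strictly increases $\mathcal J$. The untruncated scheme therefore reaches a final labelling.

In a generic model, let $\mathcal A_\pm$ be the bipartition of the blocks according to the sign of $\varphi_1$.

**Theorem 5.2.** *Consider a generic model with $k\ge3$, and fix any $K\ge k$. There is a $c>0$ for which the following hold.*

*(a) If (D) holds with $\tau_\infty=\infty$, then $\sup_{t\ge1}\operatorname{dist}(U^t,\mathcal A_\pm)\to0$ in probability.*

*(b) If $\tau\to\infty$ and $m\ge k-1$, then whp one step maps every labelling within distance $c$ of the planted partition to within distance $o(1)$ of $\mathcal A_\pm$.*

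*(c) If $m=n$, then for every sequence of time steps, whp the final labelling has distance at least $c$ from the planted partition.*

**Proof.** When $\tau_\infty=\infty$, we have $\mathsf H_{bb'}=\varphi_1(b)\varphi_1(b')p_{b'}$.

*(a).* Here $G_{bl}=\varphi_1(b)g_l$, with independent identically distributed Gaussians $g_l$. Blocks with $\varphi_1(b)>0$ choose the largest $g_l$, and the others choose the smallest. So $\zeta$ induces $\mathcal A_\pm$. In $\mathsf HZ$, each block then has a positive score for its own label, a negative score for the other occupied label, and zero for the rest. Theorem 3.1 applies.

*(b).* Let $z$ be injective. Block $b$ has score $\varphi_1(b)p_{b'}\varphi_1(b')$ for label $z(b')$, and zero for unused labels. The numbers $p_{b'}\varphi_1(b')$ are distinct and sum to zero. Their maximum is thus positive, their minimum is negative, and both are attained once. Hence $F(z)$ is uniquely defined and induces $\mathcal A_\pm$. Apply Lemma 3.2 and the second part of Lemma 2.1(d).

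*(c).* By passing to subsequences, we may assume that $\tau$ is bounded or tends to infinity. In the first case, Proposition 5.1(a) keeps the labelling close to the random initial one. In the second, (b) excludes a final labelling close to the planted partition, because $k\ge3$. □

**Remark 5.3.** By Remark 3.3, part (a) covers the recommended time step for $d=o(n)$ and fixed $m\ge k-1$. The resulting modularity is at most $1/2+o(1)$, although the optimum can be arbitrarily close to one.

For the untruncated scheme on a generic model with $d/\log^3n\to\infty$, the transition is sharp. Nothing moves if $\tau\le(1-\varepsilon)\log n/(2\theta_1)$. Two clusters result if $\tau\ge(1+\varepsilon)\log n/(2\theta_1)$, since (D) then holds.

## 6. Recovery of the planted partition

We now keep exactly $m=k-1$ eigenvectors. For a balanced model with $K=k$, we also consider *volume-constrained thresholding* [14]. It chooses a labelling $\ell$ maximising $\sum_i(HU^t)_{i,\ell(i)}$, subject to each label being used $n/k$ times.

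**Theorem 6.1.** *Let $m=k-1$ and $K\geq k$.*

*(a) Consider any model of Section 2.2, with $\tau\to\tau_\infty<\infty$. Suppose that each diagonal entry of $\mathsf H$ is the strict maximum of its row; this holds for all sufficiently small $\tau_\infty$. With limiting probability at least $1-o_K(1)$, all iterates $U^t$, $t\ge1$, are within distance $o(1)$ of the planted partition. Here $o_K(1)\to0$ as $K\to\infty$.*

*For (b) and (c), consider a balanced model with $d=\log n$ and $\tau=o(\log n)$, and assume*

$$\sqrt{S_{\rm in}}-\sqrt{S_{\rm out}}>\sqrt k. \tag{9}$$

*(b) The probability that $U^t$ is exactly the planted partition for all $t\ge2$ tends to $r_{k,K}\geq 1-k(k-1)/(2K)$.*

*(c) With $K=k$ and volume-constrained thresholding, this probability tends to one.*

Condition (9) is optimal: under the strict reverse inequality, no algorithm achieves exact recovery whp [2, 12].

**Proof.** *(a).* At $\tau_\infty=0$ we have $\mathsf H_{bb'}=1_{\{b=b'\}}-p_{b'}$, so the condition holds near zero by continuity. The diagonal entries of $\mathsf H$ are positive. The condition therefore makes every injective $z$ a tie-free fixed point.

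It remains to show that $\zeta$ is injective with probability tending to one as $K\to\infty$. The matrix $\mathsf H$ has rank $k-1$, and the only linear relation between its rows has the positive coefficients $p_b$. No row is a positive multiple of another. Any two rows of $G$ thus have correlation $\rho<1$.

Normalise these rows to unit variance. Each has maximum $(1+o_{\mathbb P}(1))\sqrt{2\log K}$. Their sum has maximum $(\sqrt{2+2\rho}+o_{\mathbb P}(1))\sqrt{2\log K}$. Since $\sqrt{2+2\rho}<2$, the probability of a common maximiser tends to zero.

*(b).* Condition (9) implies (1). Let $d_{i,b}$ count the neighbours of node $i$ in block $b$. Put $x=\frac12\log(S_{\rm in}/S_{\rm out})$. For $b\ne b(i)$ and $\eta>0$, the exponential Markov inequality gives

$$\mathbb P\big(d_{i,b(i)}-d_{i,b}\le\eta\log n\big)\le n^{\,x\eta-(\sqrt{S_{\rm in}}-\sqrt{S_{\rm out}})^2/k+o(1)}.$$

For small $\eta$ this is $o(1/n)$. Hence whp

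$$d_{i,b(i)}-d_{i,b}>\eta\log n\qquad\text{for all }i\text{ and all }b\ne b(i). \tag{10}$$

Let $U$ be within distance $o(1)$ of an injective $z$. The columns of $HU$ are bounded linear combinations of $v_1,\dots,v_{k-1}$. Lemma 2.2 gives $HU=\theta^{-1}NEHU+o(1)$ entrywise, and Lemma 2.1(d) gives $EHU=\mathsf HZ+o(1)$. Uniformly in $i$, therefore,

$$(HU)_{i,z(b)}=\frac1\theta\Big(\frac{d_{i,b}}{d_i}-\frac1k\Big)+o(1), \tag{11}$$

while labels outside the range of $z$ have score $o(1)$.

By (10) and $d_i\le C\log n$, the main term for $b=b(i)$ exceeds the other $k-1$ by a positive constant. These $k$ terms sum to zero, so it also exceeds zero by a positive constant. The next iterate is thus exactly $z$. The same argument applies to $U=Z$, so it remains there. Theorem 4.1(a) now gives the limit $r_{k,K}$.

*(c).* For a feasible labelling, let $X_{bl}$ be the fraction of block $b$ with label $l$. The matrix $X$ is doubly stochastic, and every permutation matrix is attainable. By (4), the first thresholding objective, after rescaling and adding a constant, is

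$$\sum_{b,l}X_{bl}G^{(n)}_{bl}+o_{\mathbb P}(1),$$

uniformly over feasible labellings.

Row and column shifts do not affect the maximiser. The limiting problem is therefore to maximise $\sum X_{bl}Y_{bl}$ over doubly stochastic matrices. Its extreme points are permutation matrices, and their values are almost surely distinct. The maximiser is a unique permutation, so $U^1$ is within distance $o_{\mathbb P}(1)$ of the planted partition.

By (11), unconstrained thresholding now returns exactly that partition, with a strict maximum at every node. It satisfies the constraint, so constrained thresholding returns it too, at this and every later step. □

## 7. Conclusion and future research

On block models, under (D), the clusters found by the MMBO scheme are governed by a Gaussian matrix created by the random labels. The resolution parameter $\gamma\ge1$ enters the limit law only through its influence on the choice of $\tau$. Exchangeable blocks merge according to maximum cut rounding, while generic models collapse to two clusters under long time steps. The failure is avoidable: with $k-1$ eigenvectors, the same iteration reaches the exact recovery threshold on balanced models once it is given surplus labels or a volume constraint.

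Several regimes remain open. We do not determine the limit law when surplus eigenvectors are insufficiently damped, apart from the pinned cases of Proposition 5.1. The large-$k$ statements take $n\to\infty$ first. We have not treated the unnormalised operators of [18], or those built from the positive and negative parts of the modularity matrix. Bounded degrees call for a different linear operator, for which the Bethe Hessian [7] is a natural candidate.

## Appendix A. Proof of Lemma 2.1

Write $|\cdot|$ for the Euclidean norm and its operator norm. We use [17, Theorem 5.2]: if edges are independent with probabilities at most $\Delta/n$, where $\Delta\ge c\log n$, then whp $|W-\mathbb EW|\le C\sqrt\Delta$. Together with Chernoff's inequality and (1), this shows that whp

$$|W-\mathbb EW|\le C\sqrt d,\qquad cd\le d_i\le Cd\quad\text{for all }i. \tag{12}$$

We work on this event. In particular, $\|f\|^2\asymp|f|^2/n$.

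*(a).* Apply $W-\mathbb EW$ to $\mathbf 1$, and note that $\mathbb Ed_i=d\delta_{b(i)}+O(1)$.

*(b).* If $Ef=0$, then $\sum_{b(i)=b}d_if_i=0$ for every $b$. By (a) and Cauchy–Schwarz,

$$\Big|\sum_{b(i)=b}f_i\Big|\le C\sqrt{n/d}\,|f|.$$

The matrix $\mathbb EW$ is block-constant with entries $O(d/n)$, apart from its diagonal. Hence $|f^T(\mathbb EW)g|\le C\sqrt d\,|f||g|$ for every $g$. By (12), the same bound holds for $W$. Dividing by $\sum_id_i\asymp nd$ gives $\|(I-E)N\|\le Cd^{-1/2}$. Self-adjointness yields the first claim.

On block-constant functions, $ENE$ is the transition matrix defined by the edge counts between blocks. By (12), these counts have relative error $O(d^{-1/2})$. This proves the second claim.

*(c).* By (b) and Weyl's inequality, $N$ has $k$ eigenvalues within $O(d^{-1/2})$ of those of $T$, and all others are $O(d^{-1/2})$. In particular, the graph is connected. Passing from $N$ to $M$ changes only the eigenvalue of the constant function. Applying $I-E$ to $Nv_a=\mu_av_a$ gives $\|v_a-Ev_a\|\le Cd^{-1/2}$.

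For the finer eigenvalue estimate, Chebyshev's inequality gives relative errors $O_{\mathbb P}((nd)^{-1/2}+n^{-1})=O_{\mathbb P}(1/d)$ in the block edge counts. Put $N_\perp=(I-E)N(I-E)$. By the Schur complement, $\mu_a$ is an eigenvalue of

$$ENE+EN(I-E)(\mu_a-N_\perp)^{-1}(I-E)NE .$$

The second term has norm $O(1/d)$. Hence $\mu_a=\theta_a+O_{\mathbb P}(1/d)$.

*(d).* By (b), the spectral projection belonging to each cluster of eigenvalues near some $\theta_a$ converges in norm to the corresponding projection of $T$, composed with $E$. The ranks are bounded, so convergence also holds in Hilbert–Schmidt norm.

By (c) and (D), the coefficients $e^{\tau(\mu_a-\mu_1)}$ with $a<k$ converge to those in (2). This is where $\tau=o(d)$ is used if $\theta_1$ is multiple. The remaining part of $H$ has squared Hilbert–Schmidt norm at most

$$(m-k+1)e^{-2\tau(\theta_1-o(1))},$$

which tends to zero under (D). Its operator norm is at most $e^{-\tau(\theta_1-o(1))}$ for any $m$, which proves the last assertion. □

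## Appendix B. Proof of Lemma 2.2

We use the leave-one-out method of [1, 6], and work on the event (12). Put

$$\mathcal V:=\operatorname{span}(\mathbf 1,v_1,\dots,v_{k-1}),\qquad \Lambda:=\max\{\|f\|_\infty:f\in\mathcal V,\ \|f\|=1\}.$$

For such $f$, we have $\|Ef\|_\infty\le C$ and $\|f-Ef\|\le Cd^{-1/2}$. Thus $1\le\Lambda=o(\sqrt n)$.

Fix a node $i$, and let primes denote objects of the graph with $i$ deleted. That graph also satisfies (12), with slightly different constants. All the $O(d^{-1/2})$ estimates of Appendix A therefore hold for it, uniformly in $i$.

**Comparison of the eigenspaces.** Let $v$ be one of the displayed basis vectors of $\mathcal V$, with $Nv=\mu v$. On the remaining nodes,

$$\big((\mu D'-W')v\big)_j=W_{ji}(v_i-\mu v_j).$$

Consequently $|(\mu-N')v|\le C\Lambda d^{-1/2}$. The number $\mu$ is bounded away from the spectrum of $N'$ on $(\mathcal V')^\perp$.

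For $f\in\mathcal V$, let $f'$ be the orthogonal projection of its restriction onto $\mathcal V'$. By linearity, if $\|f\|=1$, then

$$|f-f'|\le C\Lambda d^{-1/2} \tag{13}$$

on the remaining nodes. Since $\Lambda=o(\sqrt n)$, the map $f\mapsto f'$ is bounded below. Both spaces have dimension $k$, so it is a bijection with bounded inverse. By (13), each unit vector of $\mathcal V'$ has supremum norm at most $C\Lambda$.

**Independence.** Choose an orthonormal basis $u_1,\dots,u_k$ of $\mathcal V'$ using only the graph with $i$ deleted. Fix $\eta>0$ and set

$$X_i:=\{j:|(u_a-E'u_a)_j|>\eta\text{ for some }a\}.$$

On (12), this set has at most $Cn/(\eta^2d)$ elements. It is independent of the edges at $i$. The probability that it satisfies this size bound and contains at least $\eta d$ neighbours of $i$ is at most

$$\Big(\frac{C}{\eta^3d}\Big)^{\eta d}=o(1/n),$$

by the binomial tail bound and (1). Whp this event occurs for no $i$.

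**The entrywise bound.** Let $f\in\mathcal V$ have norm one. Split the neighbours of $i$ according to membership of $X_i$. The average of $|f'-E'f'|$ over these neighbours is then at most $C\eta\Lambda$. By (13), the average of $|f-f'|$ is at most $C\Lambda/d$.

Finally, $E'f'$ and $Ef$ are block-constant, and their difference has norm $o(1)$ by the triangle inequality. Its supremum norm is therefore $o(1)$. Combining these bounds for all $i$ gives, for large $n$,

$$\|N(f-Ef)\|_\infty\le C\eta\Lambda ,$$

with $C$ independent of $\eta$. In particular,

$$\|\mu_av_a-NEv_a\|_\infty\le C\eta\Lambda\qquad(a<k). \tag{14}$$

Since $N$ is stochastic, $\|NEv_a\|_\infty\le C$. Hence $\Lambda\le C+C\eta\Lambda$, and a small choice of $\eta$ gives $\Lambda\le C$. As $\eta$ can be arbitrarily small, (14) also proves the second assertion. □
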